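# StochasticRank in Finite Time: Convergence Rates for Scale-Free Discrete Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound the number of iterations that StochasticRank needs to optimize a discrete loss globally. Ustimenko and Prokhorenkova (2020) established convergence only in a limit, and only when a consistent smoothing is available. We prove a finite-time guarantee for the last iterate and extend it to every scale-free discrete loss. Up to polynomial factors, $p^{-O(1+b/\epsilon)}$ iterations suffice to come within $\epsilon$ of the loss of a set of target ensembles. Here $p$ is the solid angle of that set, and $b\le 1$ is, for a ranking loss, at most the cost of the pairs that its members invert. Standard estimates for Langevin methods have $1/\epsilon$ in place of $1+b/\epsilon$, so on separable data the dependence on accuracy drops from exponential to polynomial. The main tool is a Poincaré inequality whose constant does not depend on the dimension and, when $b=0$, does not depend on the temperature. Two lower bounds, one for the algorithm and one for its diffusion limit, show that both terms of the exponent are needed.

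## 1 Introduction

Ranking metrics such as NDCG, ERR and MRR see a model only through the order in which it places documents. As functions of the scores they are piecewise constant, and their averages over a training set can have many local optima. Learning-to-rank methods therefore usually optimize a surrogate.

StochasticRank (Ustimenko & Prokhorenkova, 2020) targets the metric itself. It smooths the loss with Gaussian noise, estimates the gradient by Coordinate Conditional Sampling (CCS), and passes the estimate to Stochastic Gradient Langevin Boosting (SGLB). The main result of that paper, its Theorem 5, states that this combination converges to a global optimum. However, the result concerns a sequence of limits in the learning rate, the number of trees, the smoothing and the temperature, and gives no rate. It also needs a *consistent* smoothing, which was not constructed for general scale-free losses.

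Our goal is to remove both limitations. We first describe a problem by two quantities (Section 3). The *solid angle* $p$ of a set of good ensembles is its probability under the Gaussian law that SGLB approaches when it fits pure noise. The *barrier* $b$ bounds how much adding a good ensemble to another model can increase the loss. Then, we give a smoothing that is consistent for every scale-free discrete loss (Section 4). Next, we show that the Langevin diffusion at inverse temperature $\beta$ has spectral gap $\Omega(pe^{-\beta b})$ (Section 5). Finally, we transfer this bound to the boosting algorithm, including its gradient-dependent choice of trees (Section 6).

As a result, with probability $1-\alpha$ the last iterate is $\epsilon$-optimal after
$$\mathrm{poly}\cdot(p\alpha)^{-O(1+b/\epsilon)}$$
iterations (Theorem 4). On every fixed training set, an *exact* minimizer is thus obtained in time polynomial in $1/\alpha$. As far as we know, this is the first convergence rate for StochasticRank.

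The next section reviews earlier work, and Sections 3–6 follow the plan above. Section 7 gives the lower bounds, and Section 8 discusses what remains open. Longer proofs are in the Appendix.

## 2 Related Work

Three groups of results are relevant to us.

**Langevin boosting.** Ustimenko and Prokhorenkova (2021) prove that SGLB converges weakly to a diffusion, and they leave the speed of convergence open. The closest quantitative result we know is by Ustimenko and Beznosikov (2024). For step size $\eta$, they bound the Wasserstein distance between SGLB and its diffusion by $O(\eta^{1/4})$. Their constant is exponential in the time horizon and depends on the smallest eigenvalue of the diffusion matrix. The known bound on the required horizon is itself exponential in $\beta$, so this route gives a doubly exponential number of iterations. Our error bound is uniform in time and does not involve that eigenvalue.

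**Langevin dynamics without trees** has iteration bounds that are polynomial in a log-Sobolev or Poincaré constant (Raginsky et al., 2017; Chewi et al., 2022; Naldi et al., 2026). For a loss in $[0,1]$ with a Gaussian regularizer, the perturbation argument of Holley and Stroock (1987) bounds this constant by $e^{\beta}$. At the relevant value $\beta\approx\epsilon^{-1}\log(1/p)$, this equals $p^{-1/\epsilon}$, even on separable data. It is classical that energy barriers determine the gap as $\beta\to\infty$ (Holley et al., 1989), but the prefactors there depend on the dimension and the potential. Faster rates are known under other assumptions, such as Massart noise (Zhang et al., 2017) or wide networks with squared loss (Tsipory et al., 2026).

**Techniques.** Our gap bound adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Its closest analogue is the isoperimetric inequality of Chandrasekaran et al. (2010) for star-shaped bodies, where the relative volume of the kernel plays the role of $p$. For discretization, we combine the weak error method of Talay and Tubaro (1990) with coupling by change of measure (Hairer, 2002; Arnaudon et al., 2006). Our general smoothing is a per-query form of mollification (Ermoliev et al., 1995). Smoothing bias for piecewise constant losses is also studied by Aubin-Frankowski et al. (2024).

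## 3 Problem Formalization

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\nabla^jf\|:=\sup_{x,\,|v|=1}|\partial_v^jf(x)|$.

### 3.1 Loss Functions

There are $N$ training queries. Query $i$ has $n_i$ documents and a loss $L_i:\mathbb R^{n_i}\to[0,1]$. Any bounded loss can be normalized in this way. Let $D=\sum_in_i$, and for $F=(F_1,\dots,F_N)\in\mathbb R^D$ let
$$\mathcal L_N(F)=\frac1N\sum_{i=1}^NL_i(F_i).$$

We consider the three classes of Ustimenko and Prokhorenkova (2020), and use only the following consequences of their definitions.

- **Scale-free discrete losses, $\mathcal R_0$.** We have $L(az)=L(z)$ for $a>0$. Every subspace contains finitely many disjoint, relatively open convex sets with dense union, on each of which $L$ is constant.
- **Ranking losses, $\mathcal R_1$.** The loss depends only on the order of the documents, which carry relevance labels $r$. Exchanging two neighbours does not increase the loss if the one moved up is at least as relevant. In a tie, less relevant documents go first.
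- **Soft ranking losses, $\mathcal R_1^{soft}$.** These are as above, except that the loss is averaged over uniformly random resolutions of ties.

**Statement 1.** *For $L\in\mathcal R_0$ and any subspace $E$, there is a finite set $W\subset E$ of unit vectors such that $L$ is constant on each connected component of $E\setminus\bigcup_{w\in W}w^\perp$.*

See Appendix A for the proof. We call the elements of $W$, and their hyperplanes, *walls*. For ranking losses on $\mathbb R^n$ we take the walls $(e_j-e_{j'})/\sqrt2$, $j<j'$.

### 3.2 Model Assumptions

We keep the assumptions of SGLB. There are finitely many weak learners $s$, such as tree structures, each linear in its parameters. Fitting $s$ by least squares applies an orthogonal projector $P_s$ in $\mathbb R^D$. The predictions of all ensembles form the space $V=\sum_s\operatorname{im}P_s$, and $V_i$ is its projection to query $i$.

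Given a target vector $g$, a weak learner is drawn from a distribution $\chi(s\mid g)$, for instance by greedy search. We assume that $\chi(s\mid ag)=\chi(s\mid g)$ for $a>0$, and that $\chi_0(s):=\mathbb E\,\chi(s\mid\zeta)>0$ for $\zeta\sim\mathcal N(0,I_D)$. Define
$$K=\sum_s\chi_0(s)P_s,\qquad \mathcal G=\mathcal N(0,K).$$
Then $K\preceq I$, and $K$ is positive definite on $V$.

For each query, fix a subspace $E_i$ with $V_i\subset E_i\subset\mathbb R^{n_i}$, in which the smoothing noise will lie. Let $W_i$ be its walls, and let $M=\max\{1,\max_i|W_i|\}$. A wall is *permanent* if it is orthogonal to $V_i$, as happens for two documents with equal features. Otherwise it is *active*.

For an active wall, let $\kappa_{i,w}$ be the standard deviation of $\langle w,G_i\rangle$ for $G\sim\mathcal G$. Let $\kappa\in(0,1]$ be a lower bound on these numbers. For trees and pairwise walls, $\kappa_{i,w}^2$ is at least $2/D$ times the probability that a tree drawn from $\chi_0$ separates the pair.

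### 3.3 Optimization Target

A point of $V$ is *generic* if it lies on no active wall. In all cases considered below, the loss at a generic point is determined by its side of each active wall. Let $\mathcal L_*$ be the smallest loss of a generic point. We call the generic points attaining it *global minimizers*. They belong to $\arg\min\mathcal L_N$ as defined by Ustimenko and Prokhorenkova (2020).

**Definition 1.** For $g\in V_i$, let $B_i(g)$ be the maximum of $L_i(z')-L_i(z)$ over all $z,z'\in E_i$ that lie on no wall and satisfy
$$\langle w,z'\rangle\langle w,g\rangle>0\quad\text{for every wall } w \text{ separating } z \text{ from } z'.$$
The *barrier* of $G\in V$ is $\mathcal B(G)=\frac1N\sum_iB_i(G_i)\in[0,1]$.

Informally, this is the largest increase of the loss when walls are crossed only towards $G$. For a ranking loss with $E_i=\mathbb R^{n_i}$, let $c^i_{jj'}$ be the largest increase of $L_i$ caused by exchanging documents $j$ and $j'$ when they are neighbours.

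**Statement 2.** *For ranking losses,*
$$\mathcal B(G)\le \mathcal I(G):=\frac1N\sum_i\min\Big\{1,\sum_{j,j':\ r_{ij}>r_{ij'},\ G_{ij}<G_{ij'}}c^i_{jj'}\Big\}.$$

*Proof.* Bubble sort turns the order of $z$ into that of $z'$, exchanging each discordant pair exactly once. Each exchange puts its pair in the order given by $G_i$. It can increase the loss only if that order is an inversion. ∎

In particular, the barrier is at most the fraction of queries in which $G$ inverts some pair.

## 4 Stochastic Smoothing

### 4.1 Consistent Smoothing

Let $\zeta_i$ be a standard Gaussian vector in $E_i$. The smoothed loss is
$$U(F)=\frac1N\sum_i\mathbb E\,L_i(F_i+\sigma\varepsilon_i),$$
where we are in one of three cases.

- **(S1)** The losses are in $\mathcal R_1$, $E_i=\mathbb R^{n_i}$, and $\varepsilon_i=\zeta_i-\mu r_i$.
- **(S2)** The losses are in $\mathcal R_1^{soft}$, $E_i=\mathbb R^{n_i}$, and $\varepsilon_i=\zeta_i$.
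- **(S3)** The losses are in $\mathcal R_0$, no wall is permanent, and $\varepsilon_i=\zeta_i$.

The first two cases are the original versions of StochasticRank. The third is available for *every* loss in $\mathcal R_0$, since the choice $E_i=V_i$ leaves no permanent walls.

In case (S1), we scale the labels so that distinct labels of a query differ by at least $1$ and at most $\bar r$. In the other cases, put $\bar r=0$. Given $\delta\in(0,1)$, set
$$q=\sqrt{2\log(M/\delta)},\qquad\mu=\sqrt2\,q,\qquad\rho=\sigma q(1+\bar r).\tag{1}$$
Let $V^\rho$ be the set of $F\in V$ with $|\langle w,F_i\rangle|\ge\rho$ for all $i$ and all active $w\in W_i$.

**Theorem 1.** *For all $G\in V^\rho$, $F\in V$ and $\theta\in[0,\pi/2]$,*
$$|U(G)-\mathcal L_N(G)|\le\delta,\tag{2}$$
$$U(F\cos\theta+G\sin\theta)\le U(F)+\mathcal B(G)+\delta.\tag{3}$$

The proof is given in Appendix B. Inequality (2) is a quantitative form of consistency. Inequality (3) says that any model can be *rotated* into $G$ while the loss rises by little more than the barrier.

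### 4.2 Smoothing Properties

We apply CCS in an orthonormal basis of each $E_i$, which is the standard basis when $E_i=\mathbb R^{n_i}$. To estimate a partial derivative, CCS integrates exactly over the corresponding noise coordinate and samples the others. This gives an unbiased estimate $\widehat g$ of $\nabla U$.

If a $[0,1]$-valued function is smoothed by Gaussian noise of scale $\sigma$, its $j$-th derivative in a unit direction is at most $\sigma^{-j}\,\mathbb E|\mathrm{He}_j(\mathcal N(0,1))|\le\sqrt{j!}\,\sigma^{-j}$, where $\mathrm{He}_j$ is the Hermite polynomial. Applying this to $U$ and to each one-dimensional integral in CCS gives
$$\|\nabla^jU\|\le\sqrt{j!}\,\sigma^{-j},\qquad|\widehat g|\le\sqrt D/\sigma.\tag{4}$$
From now on, we regard $U$ as a function on $V$. The component of $\widehat g$ orthogonal to $V$ is removed by every $P_s$.

## 5 Spectral Gap

For a bounded measurable $\Psi:V\to\mathbb R$, define the probability measure $\nu=Z^{-1}e^{-\Psi}\mathcal G$. We say that $\nu$ has *spectral gap at least $\lambda$* if
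$$\lambda\operatorname{Var}_\nu f\le\int\langle K\nabla f,\nabla f\rangle\,d\nu$$
for all smooth $f$ with bounded gradient.

**Theorem 2.** *Let $\mathcal G(A)>0$, and suppose that $\Psi(F\cos\theta+G\sin\theta)\le\Psi(F)+H$ for all $F\in V$, $G\in A$ and $\theta\in[0,\pi/2]$. Then $\nu$ has spectral gap at least $4\pi^{-2}e^{-H}\mathcal G(A)$. Moreover, $d\nu/d\mathcal G\le e^H/\mathcal G(A)$.*

*Proof.* Let $F\sim\nu$ and $G\sim\mathcal G(\cdot\mid A)$ be independent. Put $F_\theta=F\cos\theta+G\sin\theta$ and $F'_\theta=-F\sin\theta+G\cos\theta$. Then
$$\operatorname{Var}_\nu f\le\mathbb E\big(f(F)-f(G)\big)^2\le\frac\pi2\int_0^{\pi/2}\mathbb E\langle\nabla f(F_\theta),F_\theta'\rangle^2\,d\theta.$$
The density of $(F,G)$ with respect to $\mathcal G\otimes\mathcal G$ is
$$\frac{e^{-\Psi(F)}\mathbb 1_A(G)}{Z\,\mathcal G(A)}\le\frac{e^H}{\mathcal G(A)}\cdot\frac{e^{-\Psi(F_\theta)}}{Z}.$$
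The map $(F,G)\mapsto(F_\theta,F'_\theta)$ preserves $\mathcal G\otimes\mathcal G$. Hence the law of $(F_\theta,F'_\theta)$ is at most $e^H/\mathcal G(A)$ times $\nu\otimes\mathcal G$, and
$$\mathbb E\langle\nabla f(F_\theta),F_\theta'\rangle^2\le\frac{e^H}{\mathcal G(A)}\int\langle K\nabla f,\nabla f\rangle\,d\nu.$$
This proves the first claim. Taking $\theta=\pi/2$ in the hypothesis gives $Z\ge\mathcal G(A)e^{-\Psi(F)-H}$ for every $F$, which is the second claim. ∎

We use this theorem with $\Psi=\beta U$ and $\delta=1/\beta$. If $A\subset V^\rho$ and $\mathcal B\le b$ on $A$, then (3) gives $H=\beta b+1$. For $b=0$ the temperature disappears from the bound, although $\nu$ need not be log-concave.

## 6 Global Optimization by Diffusion

### 6.1 SGLB with a Finite Learning Rate

Rescaling the scores together with $\sigma$ changes no loss value, so one parameter of the algorithm is redundant (Ustimenko & Prokhorenkova, 2020, Statement 4). We use this freedom to normalize the noise. Let $\eta\in(0,1]$ be the product of the learning rate and the shrinkage rate. StochasticRank starts from $\widehat F_0=0$ and iterates
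$$\begin{aligned}s_k&\sim\chi\big(\cdot\mid\eta\beta\widehat g_k+\sqrt{2\eta}\,\zeta'_k\big),\\ \widehat F_{k+1}&=(1-\eta)\widehat F_k-P_{s_k}\big(\eta\beta\widehat g_k+\sqrt{2\eta}\,\zeta_k\big).\end{aligned}\tag{5}$$
Here $\widehat g_k$ is a fresh gradient estimate at $\widehat F_k$, and $\zeta_k,\zeta'_k\sim\mathcal N(0,I_D)$ are fresh independent vectors. With $\Psi=\beta U$, the limit as $\eta\to0$ in the time scale $t=\eta k$ is
$$dX_t=-\big(X_t+K\nabla\Psi(X_t)\big)dt+\sqrt{2K}\,d\mathsf W_t,\tag{6}$$
where $\mathsf W$ is a standard Wiener process in $V$. This diffusion is reversible with respect to $\nu$.

The next theorem does not use scale-freeness. It holds for any bounded smooth $U$ and any unbiased estimate $\widehat g$ satisfying its hypotheses.

**Theorem 3.** *Let $\Psi=\beta U$ and $\phi:V\to[0,1]$ have bounded derivatives of all orders. Let $\Lambda\ge\sqrt D$ satisfy $|\beta\widehat g|\le\Lambda$ and $\|\nabla^j\Psi\|,\|\nabla^j\phi\|\le\Lambda^j$ for $1\le j\le4$. Suppose that $\nu$ has spectral gap at least $\lambda\in(0,1]$. If $\alpha\in(0,1)$,*
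$$\eta\le c\,\alpha^4\lambda^2\Lambda^{-26}\quad\text{and}\quad\eta T\ge C\Lambda^4/(\alpha\lambda),$$
*then $|\mathbb E\phi(\widehat F_T)-\int\phi\,d\nu|\le\alpha$.*

All results of this section are proved in Appendix C.

### 6.2 Global Convergence

We can now state the main result.

**Theorem 4.** *Consider any of the cases (S1)–(S3). Let $\epsilon\in(0,1]$ and $\alpha,p\in(0,1/2]$, and suppose that*
$$\mathcal G\{G:\ \mathcal L_N(G)\le\ell,\ \mathcal B(G)\le b\}\ge p.$$
*Take any $\beta\ge\beta_0:=\epsilon^{-1}\log\frac{60}{p\alpha}$. Choose $\mu$ and $\sigma$ from (1) with*
$$\delta=\frac1\beta,\qquad\rho=\frac{\kappa\,\alpha\,p\,e^{-\beta b-1}}{8NM},$$
*and let*
$$\Gamma=\frac{DM(1+\bar r)\beta}{\kappa\,\alpha}\cdot\frac{e^{\beta b}}p.$$
*Then for every $\eta\le\Gamma^{-C}$ and every $T\ge\Gamma^C/\eta$, with probability at least $1-\alpha$, the iterate $\widehat F_T$ is generic and $\mathcal L_N(\widehat F_T)<\ell+\epsilon$. In particular, for $\beta=\beta_0$ and a suitable $\eta$, the number of iterations needed is at most*
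$$\left[\frac{DM(1+\bar r)}{\kappa\,\epsilon}\Big(\frac1{p\alpha}\Big)^{1+b/\epsilon}\right]^{C}.\tag{7}$$

One may always take $b=1$, so the theorem imposes no condition on the data. For the exact optimum, let $p_*>0$ be the $\mathcal G$-measure of the global minimizers, capped at $1/2$, and let $b_*$ be their largest barrier. Excluding the trivial case of a constant loss, let $\Delta$ be the difference between the two smallest values of $\mathcal L_N$ at generic points.

**Corollary 1.** *For every loss in $\mathcal R_0$, StochasticRank with a smoothing from Section 4.1 returns a global minimizer with probability at least $1-\alpha$ within*
$$\left[\frac{DM(1+\bar r)}{\kappa\,\Delta}\Big(\frac1{p_*\alpha}\Big)^{1+b_*/\Delta}\right]^{C}$$
*iterations. In cases (S1) and (S2), if the ensembles that invert no pair have measure at least $p>0$, then $[DM(1+\bar r)/(\kappa\Delta p\alpha)]^C$ iterations suffice.*

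### 6.3 Margins

The solid angle can be exponentially small in $\dim V$. A margin prevents this, by the Gaussian shift argument used in PAC-Bayesian bounds (Langford & Shawe-Taylor, 2002).

**Corollary 2.** *Consider case (S1), and let $\epsilon,\tau,\alpha\in(0,1/2]$ and $R\ge1$. Let $h\in V$ satisfy $\langle h,K^{-1}h\rangle=1$. Suppose that, in all but at most $\epsilon N$ queries, every active wall between differently labelled documents satisfies $|\langle w,h_i\rangle|\ge\kappa_{i,w}/R$. Then, with probability at least $1-\alpha$, StochasticRank attains*
$$\mathcal L_N(\widehat F_T)<\mathcal L_N(h)+\tau\,\mathcal I(h)+3\epsilon$$
*with $T\le\big(D(1+\bar r)/\kappa\big)^C\big((M/\epsilon)^{R^2}/\alpha\big)^{C/\tau}$.*

For fixed $R$ and $\tau$, this is polynomial in all remaining parameters. If the loss is a weighted count of misordered pairs, then $\mathcal I(h)\le\mathcal L_N(h)$, and we obtain a $(1+\tau)$-approximation up to $3\epsilon$. For halfspaces, enumeration algorithms with comparable or better running times are known (Ben-David & Simon, 2000; Diakonikolas et al., 2019). The corollary shows that Langevin boosting itself has a guarantee of this form.

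## 7 Lower Bounds

We construct two synthetic training sets, one for each term of the exponent in (7). Both are in case (S1). In both, the only weak learner is a tree that separates all distinct documents. The proofs are in Appendix D.

**Theorem 5.** *For each $n\ge2$, there is a single query with $n$ documents, $p_*=1/n!$, $b_*=0$ and $\kappa=\Delta=1$, on which, for all $\eta$, $\beta$, $\sigma$ and $\mu\ge0$,*
$$\mathbb P\big(\mathcal L_N(\widehat F_T)=\mathcal L_*\big)\le(n^2T+1)\,p_*.$$

So $p_*^{-1+o(1)}$ iterations can be necessary even without a barrier. The second bound concerns the diffusion limit, which is the setting of the original convergence theorem.

**Theorem 6.** *There is an absolute constant $m\in\mathbb N$ with the following property. For all integers $1\le k\le u$ and $N\ge3mu+k$, there are $N$ queries with binary labels and at most $2m$ documents each, such that $\kappa\ge N^{-1/2}$, $p_*=2^{-m-k}$ and $b_*=mu/N$. With $\epsilon=k/(8N)$, for all $\beta,\sigma>0$ and $\mu\ge0$, the solution of (6) started at $0$ satisfies*
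$$\mathbb P\big(\mathcal L_N(X_t)\ge\mathcal L_*+\epsilon\big)\ge\tfrac17\qquad\text{for all }\ 0<t\le\tfrac14\sigma^2e^{u/300}.$$

Here $(b_*/\epsilon)\log(1/p_*)\le8m(m+1)u$. Hence success requires $t/\sigma^2\ge\frac14p_*^{-cb_*/\epsilon}$. The ratio $t/\sigma^2$ is a lower bound on the number of steps needed to reach time $t$ when the noise per step does not exceed the smoothing scale.

## 8 Conclusion

We turned the global convergence of StochasticRank into a finite-time guarantee that covers all scale-free discrete losses. The rate is governed by the solid angle and the barrier of the good ensembles, and both enter the exponent as the lower bounds require.

The results have several limitations. The constant $C$ in (7) is large, and we treat only Gaussian smoothing and the training loss; for generalization of Langevin dynamics, see Harel et al. (2025). The rate describes the last iterate of this algorithm and does not make the worst case easy: keeping the best of $O(1/p)$ draws from $\mathcal G$ also finds a good ensemble. Finally, Theorem 6 is proved for the diffusion with constant parameters. Whether large learning rates or temperature schedules can avoid the term $b/\epsilon$ remains open.

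# Appendix

| Variable | Description |
|---|---|
| $N$, $D$, $M$ | Numbers of queries, documents, and walls per query |
| $V$, $V^\rho$ | Ensemble predictions; those at distance at least $\rho$ from active walls |
| $K$, $\mathcal G$ | Mean projector and the law $\mathcal N(0,K)$ |
| $\kappa$ | Lower bound on the standard deviation of $\mathcal G$ across an active wall |
| $U$, $\Psi$, $\nu$ | Smoothed loss, potential $\beta U$, invariant measure |
| $\mathcal B$, $\mathcal I$ | Barrier and inversion cost |
| $\eta$, $\beta$, $\sigma$, $\mu$ | Step size, inverse temperature, smoothing scale, relevance shift |

## A Proof of Statement 1

Let $O_1,\dots,O_k\subset E$ be the convex sets from the definition of $\mathcal R_0$. Separate each pair of them by an affine hyperplane. An open cell of the resulting arrangement meets at most one $O_j$. By density, it is contained in $\overline{O_j}$ for some $j$, and hence in $\operatorname{int}\overline{O_j}=O_j$. So $L$ is constant on each cell.

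Let $W$ consist of the unit normals of these hyperplanes. Suppose that $z$ and $z'$ have the same nonzero signs against all $w\in W$. Then $az$ and $az'$ lie in one cell for large $a$, and $L(z)=L(az)=L(az')=L(z')$. ∎

## B Proof of Theorem 1

Fix a query $i$, and let $\Omega$ be the event that $|\langle w,\zeta_i\rangle|<q$ for all $w\in W_i$. Its complement has probability at most $Me^{-q^2/2}=\delta$. On $\Omega$, we have $|\langle w,\sigma\varepsilon_i\rangle|<\rho$ for every wall. Therefore, on $\Omega$,
$$G_i+a\sigma\varepsilon_i\ \text{ and }\ G_i\ \text{ are on the same side of each active wall, for all }a\in[0,1].\tag{8}$$

**Inequality (2).** In case (S3), (8) gives $L_i(G_i+\sigma\varepsilon_i)=L_i(G_i)$ on $\Omega$.

The same holds in case (S1). Indeed, for $r_{ij}>r_{ij'}$ and $w=(e_j-e_{j'})/\sqrt2$, we have $\langle w,\varepsilon_i\rangle<q-\mu/\sqrt2=0$ on $\Omega$. So the noise puts the less relevant of two tied documents first.

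In case (S2), $L_i(G_i+\sigma\varepsilon_i)$ agrees on $\Omega$ with the loss obtained by resolving the ties of $G_i$ according to $\zeta_i$. The latter has mean $L_i(G_i)$.

Since losses lie in $[0,1]$, (2) follows in all three cases.

**Inequality (3).** Put $z=F_i+\sigma\varepsilon_i$ and $z'=F_i\cos\theta+G_i\sin\theta+\sigma\varepsilon_i$. Almost surely, neither point lies on a wall. No permanent wall separates them, because $z'-z\in V_i$. Since $1-\cos\theta=\sin\theta\tan(\theta/2)$,
$$z'=z\cos\theta+\big(G_i+\tan(\theta/2)\,\sigma\varepsilon_i\big)\sin\theta.$$
If an active wall separates $z$ from $z'$, then $z'$ is on the side of the second summand. On $\Omega$, this is the side of $G_i$, by (8). Thus $L_i(z')\le L_i(z)+B_i(G_i)$ on $\Omega$. Taking expectations and averaging over $i$ gives (3). ∎

## C Global Optimization by Diffusion

### C.1 Proof of Theorem 3

Let $Q_tf(x)=\mathbb E_xf(X_t)$ be the semigroup of (6), and write $\nu\phi=\int\phi\,d\nu$. We use the standard fact that spectral gap $\lambda$ implies $\operatorname{Var}_\nu Q_tf\le e^{-2\lambda t}\operatorname{Var}_\nu f$ (Bakry et al., 2014, Section 4.2).

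For $v\in V$, define
$$\psi_\tau(v)=\sqrt{K/2}\,\big[\nabla\Psi(X_\tau)-\nabla\Psi(X_\tau+e^{-\tau}v)\big],$$
$$\mathcal E_t(v)=\exp\Big(\int_0^t\langle\psi_\tau,d\mathsf W_\tau\rangle-\frac12\int_0^t|\psi_\tau|^2d\tau\Big).$$
The process $X_\tau+e^{-\tau}v$ solves (6) with $d\mathsf W_\tau$ replaced by $d\mathsf W_\tau-\psi_\tau d\tau$. Also,
$$|\psi_\tau|^2\le\tfrac12\cdot2\Lambda\cdot\Lambda^2e^{-\tau}|v|.$$
So Girsanov's theorem gives, for bounded $f$,
$$Q_tf(x+v)=\mathbb E_x\big[f(X_t+e^{-t}v)\,\mathcal E_t(v)\big],\qquad\mathbb E_x\mathcal E_t(v)^2\le e^{\Lambda^3|v|}.\tag{9}$$

**Lemma 1.** *For all $t\ge0$ and $j=1,2,3$, we have $\|\nabla^jQ_t\phi\|\le C\Lambda^{2j}$.*

*Proof.* Fix a unit vector $v$, and apply (9) to $av$ with $a\in\mathbb R$. Every $a$-derivative of $\psi_\tau(av)$ is bounded by a deterministic multiple of $e^{-\tau}$. Hence $\mathcal E_t(av)$ is smooth in $a$ in every Lebesgue space of finite exponent, and we may differentiate under the expectation.

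At $a=0$, we have $\psi_\tau=0$ and $|\psi^{(j)}_\tau|\le C\Lambda^{j+1}e^{-\tau}$ for $j\le3$. The first three derivatives of $\log\mathcal E_t(av)$ at $a=0$ are
$$\int\langle\psi',d\mathsf W\rangle,\qquad\int\langle\psi'',d\mathsf W\rangle-\int|\psi'|^2d\tau,\qquad\int\langle\psi''',d\mathsf W\rangle-3\int\langle\psi',\psi''\rangle d\tau.$$
By the Burkholder inequality, the $j$-th of them has $L^3$ norm at most $C\Lambda^{2j}$, uniformly in $t$. The $j$-th derivative of $\phi(X_t+ae^{-t}v)$ is at most $\Lambda^j$. The product rule and Hölder's inequality finish the proof. ∎

**Lemma 2.** *We have $\sup_k\mathbb E|\widehat F_k|^3\le C\Lambda^3$ and $\int|x|\,d\nu\le2\Lambda$.*

*Proof.* Unroll (5). The gradient terms contribute at most $\sum_j(1-\eta)^j\eta\Lambda\le\Lambda$. The noise terms are martingale differences. By the Burkholder and Minkowski inequalities, their sum has $L^3$ norm at most $C(\sum_j(1-\eta)^{2j}\eta D)^{1/2}\le C\Lambda$.

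Similarly, $X_t$ is the sum of $e^{-t}X_0$, a drift term of norm at most $\Lambda$, and a centred Gaussian vector with covariance at most $K$. Take $X_0\sim\nu$ and let $t\to\infty$. ∎

**Lemma 3.** *Let $\|\nabla^jf\|\le1$ for $j=1,2,3$, and put $m_x=|x|+\Lambda$. Then*
$$\big|\mathbb E[f(\widehat F_{k+1})\mid\widehat F_k=x]-Q_\eta f(x)\big|\le C\eta^{3/2}m_x^3.$$

*Proof.* Let $Y$ be the increment of either process from $x$. By Taylor's formula, it suffices to bound each of
$$\big|\mathbb EY+\eta(x+K\nabla\Psi(x))\big|,\qquad\big\|\mathbb EYY^T-2\eta K\big\|_{\mathrm{tr}},\qquad\mathbb E|Y|^3\tag{10}$$
by $C\eta^{3/2}m_x^3$, where $\|\cdot\|_{\rm tr}$ is the trace norm.

For the algorithm, put $g=\beta\widehat g_k$, so that $Y=-\eta(x+P_sg)-\sqrt{2\eta}\,P_s\zeta$. By homogeneity of $\chi$, the learner $s$ is drawn from $\chi(\cdot\mid\zeta'+\sqrt{\eta/2}\,g)$. Shifting a standard Gaussian by a vector changes its law in total variation by at most the length of that vector. Hence
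$$\|\mathbb E[P_s\mid g]-K\|\le\sqrt\eta\,\Lambda.$$
Moreover, $K\,\mathbb Eg=K\nabla\Psi(x)$, and $\zeta$ is independent of $(s,g)$. So the quantities in (10) are at most
$$\eta^{3/2}\Lambda^2,\qquad\eta^2m_x^2+2\eta^{3/2}D\Lambda,\qquad C\eta^{3/2}m_x^3.$$
These bounds suffice because $D\le\Lambda^2$.

For the diffusion, $Y=-\int_0^\eta(X_\tau+K\nabla\Psi(X_\tau))d\tau+\sqrt{2K}\,\mathsf W_\eta$. The decomposition in Lemma 2 gives $\|X_\tau-x\|_{L^3}\le C\sqrt\tau\,m_x$ for $\tau\le1$. The drift is $2\Lambda^2$-Lipschitz, which bounds the first quantity in (10). The two summands of $Y$ have $L^3$ norms at most $C\eta m_x$ and $C\sqrt{\eta D}$, and the second has covariance $2\eta K$. This bounds the other two quantities. ∎

We now prove the theorem. By Lemma 2, we can choose $R_0=C\Lambda/\alpha$ so that the ball $\{|x|\le R_0\}$ has probability at least $1-\alpha/4$ under $\nu$ and under the law of every $\widehat F_k$.

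The function $Q_t[(Q_t\phi-\nu\phi)^2]$ has $\nu$-mean $\operatorname{Var}_\nu Q_t\phi\le e^{-2\lambda t}/4$. It is therefore at most $e^{-2\lambda t}$ at some point $y$ of the ball. For any $x$ in the ball, apply (9) at $y$ with $v=x-y$ and $f=Q_t\phi-\nu\phi$. Lemma 1 and the Cauchy–Schwarz inequality give
$$|Q_{2t}\phi(x)-\nu\phi|\le C\Lambda^2R_0e^{-t}+e^{\Lambda^3R_0-\lambda t}.$$
The right-hand side is at most $\alpha/4$ for $t\ge t_0:=C\Lambda^4/(\alpha\lambda)$.

Let $J=\lceil2t_0/\eta\rceil$. The assumption on $T$ ensures that $J\le T$, and we obtain
$$|\mathbb EQ_{J\eta}\phi(\widehat F_{T-J})-\nu\phi|\le\alpha/2.$$
Finally,
$$\mathbb E\phi(\widehat F_T)-\mathbb EQ_{J\eta}\phi(\widehat F_{T-J})=\sum_{j=0}^{J-1}\mathbb E\big[Q_{j\eta}\phi(\widehat F_{T-j})-Q_\eta Q_{j\eta}\phi(\widehat F_{T-j-1})\big].$$
By Lemmas 1–3, each term is at most $C\Lambda^9\eta^{3/2}$ in absolute value. The sum is thus at most $C\Lambda^{13}\sqrt\eta/(\alpha\lambda)\le\alpha/2$. ∎

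### C.2 Proof of Theorem 4

Put $\omega=\frac p2e^{-\beta b-1}$, so that $\rho=\kappa\alpha\omega/(4NM)$. Bounding the Gaussian density across each active wall gives
$$\mathcal G(V\setminus V^\rho)\le NM\rho/\kappa=\alpha\omega/4\le p/2.$$
Hence $A=V^\rho\cap\{\mathcal L_N\le\ell,\ \mathcal B\le b\}$ has measure at least $p/2$. By (3), Theorem 2 applies with $H=\beta b+1$. It shows that $\nu$ has spectral gap at least $\lambda=\omega/3$, and that $d\nu/d\mathcal G\le1/\omega$. In particular,
$$\nu(V\setminus V^\rho)\le\alpha/4.$$

Let $S$ be the set of points that are not generic or have loss at least $\ell+\epsilon$. By (2) on $A$, we have $Z\ge\frac p2e^{-\beta\ell-1}$. By (2) on $S\cap V^\rho$, we have $\Psi\ge\beta(\ell+\epsilon)-1$ there. Therefore,
$$\nu(S\cap V^\rho)\le2e^{2-\beta\epsilon}/p\le\alpha/4.$$
So the set $S^+=S\cup(V\setminus V^\rho)$ satisfies $\nu(S^+)\le\alpha/2$.

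A point outside $S^+$ is at distance at least $\rho$ from $S$, since a shorter move reaches no active wall. Let $\zeta$ be standard Gaussian in $V$, and define
$$a=\frac{\alpha\rho}{16\sqrt D},\qquad\phi(F)=\mathbb P\big(\operatorname{dist}(F+a\zeta,S)<\rho/2\big).$$
Markov's inequality gives $\mathbb P(a|\zeta|\ge\rho/2)\le\alpha/8$, so
$$\mathbb 1_S-\alpha/8\le\phi\le\mathbb 1_{S^+}+\alpha/8.$$

As in (4), $\|\nabla^j\phi\|\le\sqrt{j!}\,a^{-j}$. Since $\beta\ge1$, the hypotheses of Theorem 3 hold with $\Lambda=2\beta\sqrt D/\sigma+2/a$. Each of $\Lambda$, $1/\lambda$ and $1/\alpha$ is at most a fixed power of $\Gamma$, and $\Gamma\ge4$. Thus Theorem 3 applies with accuracy $\alpha/4$, and
$$\mathbb P(\widehat F_T\in S)\le\mathbb E\phi(\widehat F_T)+\frac\alpha8\le\nu(S^+)+\frac\alpha8+\frac\alpha4+\frac\alpha8\le\alpha.$$

For $\beta=\beta_0$, the inequality $p\alpha\le1/4$ gives $e^{\beta b}\le(p\alpha)^{-4b/\epsilon}$ and $\beta\le4/(\epsilon p\alpha)$. Taking $\eta=\Gamma^{-C}$ yields (7). ∎

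### C.3 Proof of Corollary 1

Apply Theorem 4 with $\ell=\mathcal L_*$ and $\epsilon=\Delta$. A generic point with loss below $\mathcal L_*+\Delta$ is a global minimizer.

For the second claim, let $G$ be generic and invert no pair. Then $\mathcal B(G)=0$ by Statement 2. For any generic $F$, apply Theorem 1 with $\theta=\pi/2$ and $\sigma$ so small that $F,G\in V^\rho$. This gives $\mathcal L_N(G)\le\mathcal L_N(F)+3\delta$ for every $\delta$. So $G$ is a global minimizer, and Theorem 4 applies with $b=0$. ∎

### C.4 Proof of Corollary 2

Let $A$ be the set of $G\in V$ that compare all differently labelled documents as $h$ does in at least $(1-2\epsilon)N$ queries. In each such query, the two rankings differ only by exchanges of equally relevant neighbours, so they have the same loss and the same inversions. Hence, on $A$,
$$\mathcal L_N\le\mathcal L_N(h)+2\epsilon,\qquad\mathcal B\le\mathcal I(h)+2\epsilon.$$

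Let $a=R\sqrt{2\log(M/\epsilon)}$ and $G\sim\mathcal N(ah,K)$. A wall satisfying the margin condition separates $G$ from $h$ with probability at most $\frac12e^{-a^2/(2R^2)}=\epsilon/(2M)$. The expected number of queries with such a wall is at most $\epsilon N/2$. By Markov's inequality, $G\in A$ with probability at least $1/2$.

The density of $\mathcal N(ah,K)$ with respect to $\mathcal G$ has second moment $e^{a^2}$ under $\mathcal G$. So the Cauchy–Schwarz inequality gives
$$\mathcal G(A)\ge\tfrac14e^{-a^2}=\tfrac14(\epsilon/M)^{2R^2}.$$
Apply Theorem 4 with tolerance $\epsilon+\tau\mathcal I(h)\le1$. The ratio of the barrier to the tolerance is at most $2+1/\tau$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 5

Take $n$ distinct documents with labels $1,\dots,n$. Let the loss be $0$ for the correct order and $1$ otherwise. Then $K=I$, and the stated values of $p_*$, $b_*$, $\kappa$ and $\Delta$ follow.

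Run a second copy of (5) with the same noise but with $\widehat g_k=0$. Its coordinates are independent, identically distributed centred Gaussians. After smoothing noise is added, they are independent with equal variances and means $-\sigma\mu r$.

Consider any $n-1$ of these perturbed scores. By the rearrangement inequality, their joint density at a correctly ordered point is no larger than at any permutation of that point. So they are correctly ordered with probability at most $1/(n-1)!$.

Coordinate $j$ of the CCS estimate vanishes unless the other $n-1$ perturbed scores are correctly ordered. Hence the two copies agree for $T$ steps except with probability at most $Tn/(n-1)!=Tn^2p_*$. The second copy is optimal with probability at most $p_*$. ∎

### D.2 Proof of Theorem 6

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $m$ so large that
$$2m\,\Phi(2)^{m/8-1}\le\tfrac12,\qquad\mathbb P\big(\mathrm{Bin}(m,\tfrac14)<m/8\big)\le\tfrac14.\tag{11}$$

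**The training set.** Take $m$ *hard* and $k$ *easy* pairs of distinct documents. The queries are as follows.

- Each easy pair forms one query, and each hard pair forms $u$ identical queries. In these, only the first document is relevant. The loss is $0$ if it has the strictly larger score, and $1$ otherwise.
- There are $2mu$ identical *long* queries containing all hard pairs. In these, only the second document of each pair is relevant. The loss is $0$ if it has the strictly larger score in every pair, and $1$ otherwise.
- Each remaining query has one new document and zero loss.

All these losses are in $\mathcal R_1$, and $K$ is the identity on $V$. Each hard document occurs $u'=(2m+1)u\le N$ times, so we may take $\kappa\ge N^{-1/2}$.

Let $x_j$ be the score difference of hard pair $j$, first minus second, multiplied by $\sqrt{u'/2}$. Let $x'_l$ be the score difference of easy pair $l$ divided by $\sqrt2$. These are orthonormal linear functionals on $V$.

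The queries with hard documents contribute $mu/N$ if all $x_j<0$, and at least $2mu/N$ otherwise. So $\mathcal L_*=mu/N$, and the minimizers are the generic points with all $x_j<0$ and all $x'_l>0$. Thus $p_*=2^{-m-k}$. At a minimizer, $B_i=1$ for the $mu$ two-document hard queries and $B_i=0$ for all others. Hence $b_*=mu/N$.

Put
$$\vartheta=\frac{\beta u}N,\qquad\vartheta'=\frac\beta N,\qquad\bar\mu=\frac\mu{\sqrt2},\qquad\varsigma=\sigma\sqrt{u'},\qquad y_j=\frac{x_j}\varsigma.$$
Up to an additive constant,
$$\Psi=\vartheta'\sum_l\Phi(\bar\mu-x'_l/\sigma)+\vartheta\sum_j\Phi(\bar\mu-y_j)-2m\vartheta\prod_j\Phi(-\bar\mu-y_j).$$
We show that the easy pairs fail at high temperature and the hard pairs fail at low temperature.

**High temperature: $\vartheta'\le1/100$.** Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=\sigma^{-1}\varphi(x/\sigma-\bar\mu)$. Then $|f'|\le1$ and $0\le f(x)\le|x|$. An easy coordinate solves
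$$dx_t=\big(-x_t+\vartheta'f''(x_t)\big)dt+\sqrt2\,d\mathsf W_t.$$
So $x_t=o_t+\vartheta'J_t$, where $o_t\sim\mathcal N(0,d_t^2)$ with $d_t^2=1-e^{-2t}$, and $J_t=\int_0^te^{\tau-t}f''(x_\tau)d\tau\ge0$.

Itô's formula for $e^tf(x_t)$ gives
$$\mathbb Ef(x_t)=\int_0^te^{\tau-t}\,\mathbb E\big[f(x_\tau)-x_\tau f'(x_\tau)+\big(1+\vartheta'f'(x_\tau)\big)f''(x_\tau)\big]d\tau.$$
It follows that
$$(1-\vartheta')\,\mathbb EJ_t\le2\sup_{\tau\le t}\mathbb E|x_\tau|\le2d_t+2\vartheta'\sup_{\tau\le t}\mathbb EJ_\tau.$$
The right-hand side is finite and nondecreasing in $t$. Taking suprema gives $\vartheta'\mathbb EJ_t\le2\vartheta'd_t/(1-3\vartheta')\le2d_t/97$. Therefore,
$$\mathbb P(x_t\le0)\ge\mathbb P(o_t\le-d_t/4)-\mathbb P(\vartheta'J_t>d_t/4)\ge\Phi(-\tfrac14)-\tfrac8{97}>\tfrac14.$$
The fraction of misordered easy pairs thus has mean at least $1/4$. It is at least $1/8$ with probability at least $1/7$, and then the excess loss is at least $k/(8N)=\epsilon$.

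**Low temperature: $\vartheta'>1/100$.** Now $\vartheta>u/100$, so $t\le\frac14\varsigma^2e^{\vartheta/3}$. Put $a=\varsigma(\bar\mu+2)$, and call a hard coordinate *high* if it exceeds $-a$. The drift of $x_j$ is
$$-x_j+\frac\vartheta\varsigma\Big[\varphi(y_j-\bar\mu)-2m\,\varphi(y_j+\bar\mu)\prod_{l\ne j}\Phi(-\bar\mu-y_l)\Big].$$
While at least $m/8$ coordinates are high, (11) shows that this drift is at least $-v'(x_j)$, where
$$v(x)=\frac{x^2}2-\vartheta\,\Phi(x/\varsigma-\bar\mu)+\frac\vartheta2\,\Phi(x/\varsigma+\bar\mu).$$
Let $\tilde x_j$ start at $0$, have drift $-v'$, and be driven by the same Wiener process as $x_j$. The processes $\tilde x_j$ are independent. By one-dimensional comparison, $x_j\ge\tilde x_j$ for all $j$ up to and including the first time that fewer than $m/8$ of the $x_j$ are high.

We claim that each $\tilde x_j$ stays above $-a$ on $[0,t]$ with probability at least $1/4$. For $x\ge0$ and a standard normal $\xi$,
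$$v(-x)-v(x)=\frac\vartheta2\,\mathbb P\big(|\xi+\bar\mu|<x/\varsigma\big)\ge0.$$
On the interval $\mathcal J=[a-\varsigma,a]$, this difference is at least $\frac\vartheta2\mathbb P(|\xi|<1)\ge\vartheta/3$.

Define $h$ on $[-a,\infty)$ by $h(-a)=0$, by $h'(x)=e^{v(x)}\int_x^ae^{-v}$ for $x\le a$, and by $h'(x)=0$ for $x\ge a$. Then $h'$ is Lipschitz, $0\le h\le h(a)$, and $h''-v'h'\ge-1$ almost everywhere. Since $h'(-x)\ge h'(x)$ on $[0,a]$, we have $h(0)\ge h(a)/2$. By the Cauchy–Schwarz inequality,
$$h(a)\ge\int_{\mathcal J}h'(-x)\,dx\ge e^{\vartheta/3}\int_{\mathcal J}e^{v}\int_{\mathcal J}e^{-v}\ge e^{\vartheta/3}\varsigma^2\ge4t.$$
Let $\tau_j$ be the time at which $\tilde x_j$ hits $-a$. Itô's formula gives
$$h(a)\,\mathbb P(\tau_j>t)\ge\mathbb E\,h\big(\tilde x_j(t\wedge\tau_j)\big)\ge h(0)-t\ge h(a)/4,$$
which proves the claim.

By (11), with probability at least $3/4$, at least $m/8$ of the $\tilde x_j$ stay above $-a$ on $[0,t]$. On this event the comparison cannot end by time $t$, because at its end at least $m/8$ of the $x_j$ would still be high. So $x_1(t)\ge\tilde x_1(t)$.

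Finally, $-v'(x)$ is at least the odd function
$$-x+\frac\vartheta{2\varsigma}\big[\varphi(x/\varsigma-\bar\mu)-\varphi(x/\varsigma+\bar\mu)\big].$$
A diffusion with this drift started at $0$ has a symmetric law, so another comparison gives $\mathbb P(\tilde x_1(t)\ge0)\ge1/2$. Hence $x_1(t)\ge0$ with probability at least $1/4$. In that case every long query has loss $1$, and the excess loss is at least $mu/N\ge\epsilon$. ∎
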